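# The General Routing Problem polyhedron: Separation of the K-C and honeycomb inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the separation of two families of inequalities for the General Routing Problem, at points that satisfy the connectivity inequalities. Our main result is that a most violated K-C inequality can be found in polynomial time when every vertex is required, as it is after the usual transformation of the graph. We do not impose the side conditions on the graph used to prove that these inequalities induce facets; on complete graphs they hold automatically for violated inequalities. Exact separation is NP-complete for K-C inequalities if non-required vertices are allowed. It is also NP-complete for explicit honeycomb inequalities (those whose divided sets appear only at the leaves of the tree), even if all vertices are required. Nevertheless, when no vertex is R-odd, one linear system of polynomial size implies all explicit honeycomb inequalities. On arbitrary instances, every point violating an explicit honeycomb inequality with a fixed number of leaves can be cut off in polynomial time by some valid inequality.

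*Keywords:* General Routing Problem; Rural Postman Problem; Separation; Submodular functions; Extended formulations

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with non-negative edge costs, a set $E_R$ of required edges and a set $V_R$ of required vertices. The *General Routing Problem* (GRP), due to Orloff [18], asks for a cheapest closed walk covering $E_R$ and $V_R$. It contains the Rural Postman Problem and the Graphical Traveling Salesman Problem. Corberán and Sanchis [7,8] gave a partial description of its polyhedron, which includes the following families:

(a) The *connectivity* and *R-odd inequalities*, which can be separated by minimum cut and minimum odd cut computations [19].

(b) The *K-C inequalities*, in which one cluster of required components is divided into two parts, joined by a path of arbitrary length through the other clusters.

(c) The *honeycomb inequalities*, in which several clusters may be divided, each into several parts, and the path is replaced by a tree.

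The conclusions of [8] leave open whether family (b) can be separated in polynomial time, and point to the separation of family (c) as a necessary tool for larger instances. Later algorithms, such as those of Corberán, Letchford and Sanchis [5] and Corberán, Plana and Sanchis [6], rely on heuristics for these families; see also Theis [20]. As far as we know, the complexity of both problems has remained open.

For the Traveling Salesman Problem, Carr [3] separates clique tree and bipartition inequalities with a fixed number of handles and teeth. This approach does not cover the K-C inequalities, whose number of sets and coefficients are unbounded. Letchford [16] separates a superclass of the comb inequalities when the support graph is planar. Finet and Drouin-Touchette [11] have recently shown that comb separation is NP-hard in general.

The aim of this paper is to settle the complexity of exact separation for the K-C and the explicit honeycomb inequalities, as defined in Section 2. Section 3 gives a polynomial algorithm for the K-C inequalities when $V_R=V$, with no restriction on the length of the path or on the support graph. Every instance can be brought to this form by the transformation of Christofides et al. [4]. Section 4 shows that, unless P = NP, this result extends neither to graphs with non-required vertices nor to explicit honeycombs. Section 5 shows that in two important cases the hardness disappears if other valid inequalities may be returned: instances without R-odd vertices, and explicit honeycombs with a bounded number of leaves. Honeycomb inequalities that need sequential lifting are not treated.

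## 2. Problem definition and notation

We assume that the endpoints of required edges are required. Let $V^1,\dots,V^p$ be the vertex sets of the connected components of $(V_R,E_R)$, called *R-components*. Let $T$ be the set of *R-odd* vertices, those incident with an odd number of required edges.

A set $S\subseteq V$ is *even* if $|S\cap T|$ is even, and *odd* otherwise. It *splits* a set if it contains some but not all of its elements. An *R-set* is a set that splits no R-component, contains at least one and misses at least one. Every R-set is even.

We write $(S:S')$ for the set of edges between two disjoint sets, $\delta(S)=(S:V\setminus S)$, and $\chi^F$ for the incidence vector of $F\subseteq E$. For the point $x\geqslant0$ under consideration, put
$$d(S)=x(\delta(S)).$$
The connectivity and R-odd inequalities are
$$d(S)\geqslant 2\quad\text{for every R-set } S,\tag{2.1}$$
$$d(S)\geqslant 1\quad\text{for every odd set } S.\tag{2.2}$$
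A *semitour* is a non-negative integer vector that satisfies (2.1) and has odd degree exactly at the vertices of $T$. As in [8], GRP($G$) is the convex hull of the semitours. Points to be separated are rational and non-negative.

1. *K-C inequalities.* A K-C configuration is an ordered partition $(M_0,\dots,M_K)$ of $V$, with $K\geqslant3$, such that $M_1,\dots,M_{K-1}$ and $M_0\cup M_K$ are R-sets and $M_0$ is even. Its inequality is $cx\geqslant2(K-1)$. The coefficient on $(M_i:M_j)$ is $|i-j|$, except on $(M_0:M_K)$, where it is $K-2$. Put
$$m=K-2,\qquad U=M_1\cup\dots\cup M_{K-1},\qquad S_i=M_0\cup\dots\cup M_i .$$
Comparing coefficients, the slack $cx-2(K-1)$ equals
$$\sigma=d(U)-2+\sum_{i=1}^{m}\big(d(S_i)-2\big).\tag{2.3}$$
If no required edge joins $M_0$ and $M_K$, all the $S_i$ are R-sets and (2.1) gives $\sigma\geqslant0$. In particular, it is harmless to allow $M_0$ or $M_K$ to be empty.

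2. *Honeycomb inequalities.* An *explicit honeycomb*, briefly *honeycomb*, consists of:

(a) A partition of $V$ into R-sets $A_1,\dots,A_K$, called *classes*.

(b) For some $L$ with $0\leqslant L<K$, a partition of each of $A_1,\dots,A_L$ into at least two non-empty even *parts*.

(c) A tree whose *nodes* are the parts and the undivided classes. Every part is a leaf, and two parts of the same class are at distance at least 3.

Its inequality is $cx\geqslant2(K-1)$. Here $c_e$ is the distance in the tree between the nodes containing the endpoints of $e$, reduced by 2 if these nodes are different parts of the same class. Thus $c_e=0$ only inside a node. These are the honeycombs for which [8] gives all coefficients without sequential lifting. The case $K=2$ is (2.1), and a K-C configuration with $M_0,M_K\neq\emptyset$ is a honeycomb with two leaves.

The undivided classes span a subtree with $K-L-1$ edges, which we call *inner* edges. For an inner edge $f$, let $S_f$ be the union of the nodes on one side of $f$. Then
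$$cx=\sum_{i=1}^{L}d(A_i)+\sum_{f\text{ inner}}d(S_f).\tag{2.4}$$

The definitions in [8] have further *side conditions*: the nodes induce connected subgraphs, adjacent nodes are joined in $G$, and the parts of a class are linked by required edges. We do not impose them; validity without them follows from Theorem 5.1. If $G$ is complete, a K-C inequality violated by a point satisfying (2.1) meets all of them, and so induces a facet [8].

We will use the following known fact about cuts of small value.

**Lemma 2.1.** *Let $k$ be a fixed positive integer and let $x$ satisfy (2.1). There are $O(p^k)$ sets of the form $S\cap V_R$, with $S$ an R-set and $d(S)<k$, and they can be listed in polynomial time.*

**Proof.** Shrink the R-components. Karger and Stein [14] show that a weighted graph with $p$ vertices and minimum cut $\lambda>0$ has $O(p^k)$ cuts of value at most $k\lambda/2$. This gives the bound if $V_R=V$.

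Otherwise, scale $x$ to an Eulerian multigraph. By a theorem of Lovász [17], the non-required vertices can be split off completely while preserving the edge-connectivities among the remaining vertices. Splitting off increases no cut, so the same bound holds.

To list the sets, assign the R-components to the two sides one at a time, as in [21]. A minimum cut computation discards every partial assignment that has no completion of value less than $k$. □

## 3. Separation of K-C inequalities

The algorithm has three steps. We first show that there are polynomially many choices for $U$. We then construct, without knowing $M_0$, polynomially many chains, one of which contains all the sets $S_i\cap U$. Finally, for a given chain, we choose $M_0$ and the members of the chain simultaneously by submodular minimization.

Let $S_1\subset\dots\subset S_m$, with $m\geqslant2$, be even sets whose consecutive differences are R-sets, and suppose that $W=S_m\setminus S_1$ is an R-set. Since $d(W)\leqslant d(S_1)+d(S_m)$,
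$$2+\sum_{i=1}^{m}\big(d(S_i)-2\big)\;\geqslant\; d(W)-2+\sum_{i=2}^{m-1}\big(d(S_i)-2\big).\tag{3.1}$$
For $m=2$, the right-hand side is the slack of a connectivity inequality. For $m\geqslant3$, it is the slack of the K-C configuration $(S_1,\,S_2\setminus S_1,\dots,S_m\setminus S_{m-1},\,V\setminus S_m)$.

**Lemma 3.1.** *Let $x$ satisfy (2.1) and violate some K-C inequality. Among the most violated ones, take one with $K$ minimum. Then $d(U)<4$, and $d(S_i)<2$ for $i=1,\dots,m$.*

**Proof.** If $m=1$, both statements follow from $d(U)+d(S_1)<4$ and $d(U)\geqslant2$. Let $m\geqslant2$.

If $d(S_i)\geqslant2$, merging $M_i$ and $M_{i+1}$ reduces $K$ and does not increase the slack, a contradiction.

If $d(U)\geqslant4$, then $\sigma$ is at least the left-hand side of (3.1). For $m=2$ this gives $\sigma\geqslant0$. For $m\geqslant3$ it gives a configuration with smaller $K$ and slack at most $\sigma$. Both are contradictions. □

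For the rest of this section, assume that $V_R=V$ and that $x$ satisfies (2.1). Let $\mathcal N$ be the family of R-sets $S$ with $d(S)<4$. By Lemma 2.1, it has $O(p^4)$ members. For $U\in\mathcal N$, define
$$\mathcal P(U)=\{P\subsetneq U:\ P\text{ is an R-set, and } P\in\mathcal N\text{ or }U\setminus P\in\mathcal N\}.$$
This family has $O(p^4)$ members and is closed under complementation in $U$.

Two sets are *incomparable* if neither contains the other. For $X\in\mathcal P(U)\cup\{\emptyset\}$, let $\mathcal C(X)$ consist of the sets $P\in\mathcal P(U)$ with $P\subseteq X$ such that
$$d(U\setminus P)<d(U\setminus P')\quad\text{for all } P'\in\mathcal P(U)\text{ contained in } X\text{ and incomparable with } P.\tag{3.2}$$
Two incomparable members would satisfy opposite strict inequalities, so $\mathcal C(X)$ is a chain. For disjoint $X,Y\in\mathcal P(U)\cup\{\emptyset\}$, put
$$\mathcal C(X,Y)=\mathcal C(X)\cup\{U\setminus P:\ P\in\mathcal C(Y)\}.$$
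This is also a chain, because $X\subseteq U\setminus Y$.

The next lemma is the main step. It starts from the uncrossing argument which shows that the narrow cuts of the path Traveling Salesman Problem form a chain [1]. The difficulty here is that the cuts $S_i$ depend on $M_0$, for which there are exponentially many choices. Test (3.2) does not depend on $M_0$.

**Lemma 3.2.** *Let a K-C configuration satisfy $d(U)<4$ and $d(S_i)<2$ for $i=1,\dots,m$, and put $P_i=S_i\cap U$. There are disjoint $X,Y\in\mathcal P(U)\cup\{\emptyset\}$ such that $P_1,\dots,P_m\in\mathcal C(X,Y)$.*

**Proof.** We have
$$d(P_i)+d(U\setminus P_i)=d(U)+2x(P_i:U\setminus P_i)\leqslant d(U)+2d(S_i)<8,$$
so $P_i\in\mathcal P(U)$. For $P\subseteq U$, define
$$\varphi(P)=x(M_K:P)-x(M_0:U\setminus P).$$
This function is non-decreasing in $P$. Let $h$ be the number of indices $i$ with $\varphi(P_i)\leqslant0$. Take $X=P_h$, or $X=\emptyset$ if $h=0$. Take $Y=U\setminus P_{h+1}$, or $Y=\emptyset$ if $h=m$. These sets are disjoint.

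Let $P=P_i$ with $i\leqslant h$, and let $P'\in\mathcal P(U)$ be contained in $X$ and incomparable with $P$. Put $S=M_0\cup P$ and $S'=M_0\cup P'$. Since $V_R=V$, both $S\setminus S'=P\setminus P'$ and $S'\setminus S=P'\setminus P$ are R-sets. Hence
$$\begin{aligned}
d(S)+d(S')&=d(S\setminus S')+d(S'\setminus S)+2x\big(S\cap S':V\setminus(S\cup S')\big)\\
&\geqslant4+2x(M_0:U\setminus X).
\end{aligned}$$
As $d(S)<2$, it follows that
$$d(S')-d(S)>2x(M_0:U\setminus X).\tag{3.3}$$
The complement of $U\setminus P$ is $S\cup M_K$, so
$$d(U\setminus P)=d(S)+d(M_K)-2x(M_K:M_0)-2x(M_K:P),$$
and likewise for $P'$ and $S'$. Subtracting, and using (3.3) and $P'\subseteq X$, we obtain
$$\begin{aligned}
d(U\setminus P')-d(U\setminus P)&=d(S')-d(S)-2x(M_K:P')+2x(M_K:P)\\
&>2x(M_0:U\setminus X)-2x(M_K:X)\\
&=-2\varphi(X)\geqslant0 .
\end{aligned}$$
Therefore $P_i\in\mathcal C(X)$.

Now reverse the order of the configuration. This exchanges $M_0$ and $M_K$, replaces the sets $P_i$ by the sets $U\setminus P_i$, and changes the signs of the corresponding values of $\varphi$. The same argument gives $U\setminus P_i\in\mathcal C(Y)$ for every $i>h$. □

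For the last step we use the following result of Grötschel, Lovász and Schrijver [13, Section 10.4]; see also Goemans and Ramakrishnan [12]. Let a family of sets, closed under union and intersection, be described by a list of implications between its elements. Then a submodular function on this family can be minimized in oracle-polynomial time over the members that meet a given set in an even number of elements.

**Lemma 3.3.** *Given $U\in\mathcal N$, a chain $Q_1\subset\dots\subset Q_r$ in $\mathcal P(U)$ and $1\leqslant m\leqslant r$, the function*
$$F(M,j)=\sum_{i=1}^{m}d(M\cup Q_{j_i})$$
*can be minimized in polynomial time over all even sets $M\subseteq V\setminus U$ and all sequences $1\leqslant j_1<\dots<j_m\leqslant r$.*

**Proof.** Represent $(M,j)$ by the set $M\cup\{(i,k):1\leqslant k\leqslant j_i\}$ in the ground set
$$(V\setminus U)\cup\{(i,k):1\leqslant i\leqslant m,\ 1\leqslant k\leqslant r-m+i\}.$$
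Ignoring parity, the sets obtained are exactly those that contain $(1,1)$ and obey the implications
$$(i,k)\Rightarrow(i,k-1)\quad(k>1),\qquad (i,k)\Rightarrow(i+1,k+1)\quad(i<m).$$
Union and intersection act on $M$ in the usual way, and on $j$ as the componentwise maximum and minimum. Since the sets $Q_k$ are nested, the maps $(M,j)\mapsto M\cup Q_{j_i}$ preserve both operations. The cut function $d$ is submodular, and hence so is $F$. Finally, $M$ is even if and only if the representing set meets $T\setminus U$ in an even number of elements. □

**Theorem 3.1.** *Let $V_R=V$ and let $x$ satisfy (2.1). In polynomial time one can find a most violated K-C inequality, or conclude that $x$ satisfies all K-C inequalities.*

**Proof.** Compute $\mathcal N$. Apply Lemma 3.3 for every $U\in\mathcal N$, every chain $\mathcal C(X,Y)$ defined by disjoint $X,Y\in\mathcal P(U)\cup\{\emptyset\}$, and every $m$ up to the size of that chain. Each solution $(M,j)$ defines the K-C configuration
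$$\big(M,\ Q_{j_1},\ Q_{j_2}\setminus Q_{j_1},\ \dots,\ Q_{j_m}\setminus Q_{j_{m-1}},\ U\setminus Q_{j_m},\ V\setminus(U\cup M)\big),$$
whose slack is $d(U)+F(M,j)-2(m+1)$. Return a configuration of least slack if that slack is negative.

If some K-C inequality is violated, Lemmas 3.1 and 3.2 show that a most violated one is feasible in one of these minimizations. So the answer is correct. There are $O(p^4)$ sets $U$, $O(p^8)$ pairs $(X,Y)$ for each of them, and fewer than $p$ values of $m$. □

One may also require that each of $M_0$ and $M_K$ contain a whole R-component. The operations in Lemma 3.1 preserve this property, so it suffices to fix two such components, in all possible ways, in Lemma 3.3.

The equivalence of separation and optimization [13] now gives the following result.

**Corollary 3.1.** *If $V_R=V$, a linear function can be optimized in polynomial time over the polyhedron defined by the non-negativity, connectivity, R-odd and K-C inequalities.*

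## 4. NP-complete cases

Both problems in this section are clearly in NP. In both reductions $G$ is complete and $T=\emptyset$, so (2.2) is vacuous. The violated inequalities constructed for positive instances meet the side conditions of [8]. Hence the results hold whether or not those conditions are imposed.

The first reduction uses three points of the K-C metric that have no median. This is a known source of hardness for multifacility location problems [15].

**Theorem 4.1.** *If non-required vertices are allowed, it is NP-complete to decide whether a point satisfying (2.1) violates a K-C inequality, even when $p=4$ and $T=\emptyset$.*

**Proof.** Let $H$ be a graph with $h$ edges, terminals $v_0,v_2,v_4$ and $s$ other vertices, and let $0\leqslant k\leqslant h$. It is NP-complete to decide whether $V(H)$ can be partitioned into three sets, each containing one terminal, with at most $k$ edges between different sets [9].

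Let $G$ be the complete graph on $V(H)\cup\{v_1,v_3,v'\}$. The required edges form the triangle $v_0v_4v'$, and the other required vertices are $v_1,v_2,v_3$. Let $P$ be the path $v_0v_1v_2v_3v_4$. Put $\omega=2h+2$ and $\beta=4\omega s+2k+1$. Let $y$ be obtained from $\chi^{E(H)}$ by adding $\omega$ on every edge of $G$ between a terminal and a non-terminal vertex of $H$. Define
$$x=\tfrac43\,\chi^{P}+\tfrac{2}{3\beta}\,y .$$
The cut of every R-set contains at least two edges of $P$, so (2.1) holds.

In a violated configuration some required edge joins $M_0$ and $M_K$. Thus the triangle lies in $M_0\cup M_K$, and $K\in\{3,4\}$. The path $P$ crosses $\delta(U)$ at least twice and each $\delta(S_i)$ at least once, so $c(P)\geqslant K$.

If $K=3$, then $cx\geqslant4$. If $K=4$ and $c(P)\geqslant5$, then $cx>6$. Therefore $K=4$ and $c(P)=4$, so each of $\delta(S_1)$ and $\delta(S_2)$ is crossed exactly once. After reversing the configuration if necessary, $v_i\in M_i$ for $i=0,\dots,4$.

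For such a configuration $cx=\frac{16}{3}+\frac{2}{3\beta}cy$, which is less than 6 if and only if $cy<\beta$. The coefficients between $M_0$, $M_2$ and $M_4$ all equal 2. The three edges from a non-terminal vertex to the terminals have total coefficient 4 if that vertex lies in $M_0\cup M_2\cup M_4$, and 5 otherwise. Since $\omega>2k+1$, we have $cy<\beta$ if and only if all vertices of $H$ lie in $M_0\cup M_2\cup M_4$ and at most $k$ edges of $H$ join different sets. □

**Theorem 4.2.** *It is NP-complete to decide whether a point satisfying (2.1) violates an explicit honeycomb inequality, even when $V_R=V$ and $T=\emptyset$.*

**Proof.** We reduce from the problem of deciding whether a graph $H$ on $\{1,\dots,n\}$, with $n\geqslant3$, has an independent set of size $k$, where $1\leqslant k<n$. Let $G$ be the complete graph with R-components
$$\{r\},\qquad O=\{o_1,\dots,o_n\},\qquad W_i=\{u_i,u_{i1},\dots,u_{in}\}\quad(i=1,\dots,n).$$
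Each of $O,W_1,\dots,W_n$ is spanned by a cycle of required edges. Put
$$E_j=\{ru_j\}\cup\{u_io_i:1\leqslant i\leqslant n\},\qquad x^0=\frac2n\sum_{j=1}^n\chi^{E_j}.$$
When the R-components are shrunk, each $E_j$ becomes a spanning tree in which $r$ is a leaf.

Let $g_i$ be the number of neighbours $j>i$ of $i$ in $H$. Define a vector $z$ by
$$z(ru_1)=k-1,\qquad z(u_io_i)=-(2g_i+1),\qquad z(u_{ij}o_j)=1\quad(ij\in E(H),\ i<j),$$
and $z=0$ elsewhere. Let $x=x^0+n^{-4}z$, which is non-negative. Consider any honeycomb inequality $cx\geqslant2(K-1)$, including those with $K=2$.

(a) *Reduction to a tight case.* Each $E_j$ has at least $K-1$ edges between different classes, so $c(E_j)\geqslant K-1$. By (2.4), no coefficient exceeds $K-1\leqslant n+1$. The negative entries of $z$ have total absolute value at most $n^2$. Hence, if $c(E_j)\geqslant K$ for some $j$, then
$$cx\geqslant2(K-1)+\frac2n-\frac{n+1}{n^2}>2(K-1).$$
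We may therefore assume that $c(E_j)=K-1$ for all $j$. Then every class is connected in each of the shrunk trees $E_j$. The edges of $E_j$ have coefficient 1 between classes and 0 inside classes.

(b) *Structure of the honeycomb.* If the class of $r$ contained another R-component, it would contain every $W_j$, and then also $O$. This is impossible, so $\{r\}$ is a class. Since it has only one vertex, it is undivided. For some $I\subseteq\{1,\dots,n\}$, the other classes are the sets $W_i$ with $i\in I$, and the set $A=O\cup\bigcup_{j\notin I}W_j$.

For $i\in I$, the node containing $u_i$ is adjacent to $\{r\}$ and to the node containing $o_i$. It is not a leaf, so it is the undivided class $W_i$. For $j\notin I$, the vertices $u_j$ and $o_j$ lie in one node, adjacent to $\{r\}$. Consequently, for $i\in I$ and $j\neq i$, the coefficient of $u_{ij}o_j$ is 3 if $j\in I$ and 2 otherwise. Writing $e(I)$ for the number of edges of $H$ inside $I$, we get
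$$n^4\big(cx-2(K-1)\big)=cz\geqslant k-1-|I|+e(I).\tag{4.1}$$

(c) *Conclusion.* If $K=2$, then $I=\emptyset$, and (4.1) shows that $x$ satisfies (2.1). If some honeycomb inequality is violated, then $|I|-e(I)\geqslant k$. Deleting one endpoint of each edge inside $I$ leaves an independent set of size at least $k$.

Conversely, let $I$ be an independent set of size $k$. Take the classes described in (b) and join each $W_i$, $i\in I$, to $\{r\}$. For each $i\in I$, attach the part $\{o_i\}\cup\{u_{ji}:j\notin I\}$ to $W_i$. Attach the rest of $A$ to $\{r\}$ as one more part. This honeycomb has $c(E_j)=K-1$ for all $j$ and gives equality in (4.1). Thus $cz=-1$ and its inequality is violated. □

## 5. Relaxations that imply honeycomb inequalities

A cutting plane algorithm does not need the inequality it adds to be a honeycomb inequality. In this section we exploit this freedom. Non-required vertices are allowed throughout.

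A *pairing* $\Pi$ is a partition of $T$ into pairs. A honeycomb *respects* $\Pi$ if each pair lies within one node. Since all nodes are even, every honeycomb respects some pairing.

We define a linear system for each pairing. It orients the connected pieces of a semitour away from $V^1$, in the spirit of the directed component relaxation for Steiner trees [2], but uses only one vector for each possible root of a piece. The non-negative variables are vectors $x^w\in\mathbb R^E$, for $w\in V_R$, and numbers $a^t_{wv}$, for $t=2,\dots,p$ and $w,v\in V_R$. The constraints are
$$\sum_{w\in V_R}x^w\leqslant x,\tag{5.1}$$
$$\sum_{w\notin S,\ v\in S}a^t_{wv}\geqslant1\quad\text{for all } t\text{ and all R-sets } S\text{ with } V^t\subseteq S,\ V^1\cap S=\emptyset,\tag{5.2}$$
$$x^w(\delta(S))\geqslant2\sum_{v\in S}a^t_{wv}\quad\text{for all } t,w\text{ and all } S\not\ni w\text{ that split no pair of }\Pi.\tag{5.3}$$
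Let $Q(\Pi)$ be the set of vectors $x$ for which this system has a solution.

By the max-flow min-cut theorem, (5.2) states that the arc capacities $a^t$ support a unit flow from $V^1$ to $V^t$ when the R-components are shrunk. Likewise, (5.3) states that, when the pairs of $\Pi$ are shrunk, the edge capacities $x^w$ support a flow from $w$ delivering $2a^t_{wv}$ units to each $v$. With flow variables, $Q(\Pi)$ is therefore the projection of a linear system of polynomial size.

**Theorem 5.1.** *For every pairing $\Pi$, the polyhedron $Q(\Pi)$ contains* GRP($G$), *and its points satisfy every explicit honeycomb inequality that respects $\Pi$.*

**Proof.** (a) *Validity.* Let $y$ be a semitour. Add the pairs of $\Pi$ as edges to the multigraph defined by $y$, so that all degrees become even. Call *pieces* those connected components of the resulting multigraph that contain a required vertex.

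Form the bipartite graph in which a piece is adjacent to each R-component that it meets. This graph is connected. Otherwise, the union of the pieces in one of its components would be an R-set whose cut is not used by $y$. Take a spanning tree of this graph, rooted at $V^1$.

For each piece $C$, choose a vertex $w(C)$ in the intersection of $C$ with its parent. These vertices are distinct. Let $x^{w(C)}$ be the restriction of $y$ to the edges inside $C$. For each $t$, follow the tree path from $V^1$ to $V^t$. For each piece $C$ on this path, set $a^t_{w(C)v}=1$ for one vertex $v$ common to $C$ and the next R-component. Set all other variables to zero.

Constraints (5.1) and (5.2) hold by construction. The right-hand side of (5.3) is 0 or 2. If it is 2, then $S$ splits the piece containing $w$. This piece is connected and has even degrees, so at least two of its edges leave $S$. None of them is a pair of $\Pi$, and (5.3) follows.

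(b) *Honeycomb inequalities.* Take a honeycomb respecting $\Pi$ and a solution of (5.1)–(5.3). Fix $w\in V_R$, lying in the class $A_i$, and root the tree of the honeycomb at the node containing $w$. For each $j\neq i$, define a set $D_j$ as follows:

- If $A_j$ is divided, let $D_j=A_j$.
- If $A_j$ is undivided and the edge $f$ to its parent is inner, let $D_j$ be the union of the nodes on the side of $f$ containing $A_j$.
- Otherwise $A_j$ is the unique neighbour of the root, which is a part of $A_i$. Let $D_j=V\setminus A_i$.

Each $D_j$ contains $A_j$, misses $w$ and splits no pair. Moreover, the $K-1$ cuts $\delta(D_j)$ correspond to distinct terms of (2.4).

Let $J$ index the $K-1$ classes that do not contain $V^1$. For $j\in J$, choose an R-component $V^{t(j)}\subseteq A_j$. By (5.3),
$$cx^w\geqslant2\sum_{j\in J:\ w\notin A_j}\ \sum_{v\in A_j}a^{t(j)}_{wv}.$$
Summing over $w$, and using $c\geqslant0$, (5.1) and (5.2), we obtain
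$$cx\geqslant2\sum_{j\in J}\ \sum_{w\notin A_j,\ v\in A_j}a^{t(j)}_{wv}\geqslant2(K-1).\qquad\square$$

**Corollary 5.1.** *If $T=\emptyset$, one linear system of polynomial size defines a relaxation of* GRP($G$) *that implies all explicit honeycomb inequalities. The same holds for every fixed bound on $|T|$.*

**Proof.** Intersect the polyhedra $Q(\Pi)$ over all pairings. □

In particular, this relaxation cuts off every point that violates a honeycomb inequality in the instances of Theorem 4.2, although deciding whether there is such an inequality is NP-complete.

When $T$ is large there are too many pairings to enumerate. However, the point $x$ can be used to select polynomially many of them.

**Theorem 5.2.** *Fix $\ell\geqslant2$. For an arbitrary instance and a point $x$, one can in polynomial time either find an inequality valid for* GRP($G$) *and violated by $x$, or conclude that $x$ satisfies all explicit honeycomb inequalities with at most $\ell$ leaves. In particular, this applies to the K-C inequalities on arbitrary graphs.*

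**Proof.** We may assume that $x$ satisfies (2.1) and (2.2). We construct a polynomial list of pairings with the following property: if a honeycomb inequality with at most $\ell$ leaves is violated, then some violated one respects a pairing in the list.

It then suffices to test by linear programming whether $x\in Q(\Pi)$ for each listed $\Pi$. If a test fails, Farkas' lemma gives an inequality valid for $Q(\Pi)$, and hence for GRP($G$), that is violated by $x$. If all tests succeed, Theorem 5.1 gives the second conclusion.

(a) *A violated honeycomb with light cuts.* A tree with at most $\ell$ leaves has at most $2\ell-3$ maximal paths whose interior nodes have degree two. The inner edges of such a path, if there are any, form a subpath, which we call a *strand*. For each strand, choose an edge $f$ minimizing $d(S_f)$. Let $c'$ be the sum of the incidence vectors of the chosen cuts $\delta(S_f)$ and of $\delta(A_1),\dots,\delta(A_L)$. We claim that some violated honeycomb with at most $\ell$ leaves satisfies
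$$c'x<9\ell.\tag{5.4}$$

If a K-C inequality is violated, the one given by Lemma 3.1 has $c'x<6$. Otherwise, take any violated honeycomb with at most $\ell$ leaves. The sets $S_f$ of a strand can be taken to form a chain, and (3.1) shows that $\sum_f(2-d(S_f))\leqslant2$ over each strand. For a strand with one edge this is immediate.

If $\mu$ is the least value of $d(S_f)$ on the strand, it follows that
$$\sum_f\big(2-d(S_f)\big)\leqslant4-\mu .$$
Indeed, for $\mu\leqslant2$ this follows from the previous bound, and for $\mu>2$ the sum is at most $2-\mu$. By (2.4), violation means that
$$\sum_{i=1}^L d(A_i)<2L+\sum_{f\text{ inner}}\big(2-d(S_f)\big).$$
Hence $c'x<2L+4(2\ell-3)$. Since $2L\leqslant\ell$, this proves (5.4).

Fix such a honeycomb. We have $L\geqslant1$, since for $L=0$ the inequality is a sum of inequalities (2.1). The R-set $O=A_1\cup\dots\cup A_L$ satisfies $d(O)\leqslant c'x<9\ell$. Therefore $T\cap O$ belongs to a polynomial list given by Lemma 2.1.

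(b) *A join with few crossing edges.* A *$T$-join* is a set of edges whose vertices of odd degree are exactly those of $T$. By the theorem of Edmonds and Johnson [10], a non-negative vector satisfying (2.2) dominates a convex combination of incidence vectors of $T$-joins. Such a combination, with at most $|E|+1$ terms, can be computed from $x$ in polynomial time [13, Section 6.5]. By (5.4), one of its joins $J$ has $c'(J)<9\ell$.

Every edge $e$ that leaves a part has $c'_e\geqslant1$. This is clear if $e$ leaves the class of that part. Otherwise $e$ joins two parts of the same class. The tree path between these parts contains an inner edge, and hence a whole strand, so $e$ lies in a chosen cut. Thus the set $F$ of edges of $J$ that leave some part has fewer than $9\ell$ elements.

(c) *The pairing.* Each connected component of $(V,J\setminus F)$ lies within one part or is disjoint from $O$. In each component contained in $O$, pair the vertices of $T$ arbitrarily, leaving at most one unpaired. A component with an odd number of vertices of $T$ is incident with $F$, so fewer than $18\ell$ vertices remain. Every part is even, so these vertices can be paired within parts. Finally, pair the vertices of $T\setminus O$ arbitrarily within their R-components. The honeycomb respects the resulting pairing.

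The list is obtained by trying all the computed joins $J$, all subsets $F\subseteq J$ with $|F|<9\ell$, all listed sets $T\cap O$, and all pairings of the remaining vertices whenever fewer than $18\ell$ remain. For fixed $\ell$, it has polynomial size. □

When only one class is divided, little is lost by bounding the number of leaves.

**Theorem 5.3.** *Let $\ell\geqslant2$. If $x\geqslant0$ satisfies all explicit honeycomb inequalities with at most $\ell$ leaves, then $(1+1/\ell)x$ satisfies all explicit honeycomb inequalities with $L=1$.*

**Proof.** Take a honeycomb with $L=1$, and root the subtree formed by its $K-1$ undivided classes. Repeatedly choose a deepest node whose remaining subtree has more than $\ell$ nodes, mark it, and detach that subtree. At most $(K-1)/(\ell+1)$ nodes are marked. Deleting the marked nodes leaves subtrees with $n_j\leqslant\ell$ nodes each. Let $U_j$ be the union of the nodes of the $j$-th subtree.

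Keep this subtree, and divide $V\setminus U_j$ into parts by grouping the other nodes of the original tree according to their nearest node in the subtree. Attach each part to that nearest node. If there is only one part, regard it as an undivided class. The result is a honeycomb with at most $\ell$ leaves, so
$$d(U_j)+\sum_{f\text{ in subtree }j}d(S_f)\geqslant2n_j .$$

An edge of $\delta(U_j)$ lies in $(U_j:A_1)$, or in $\delta(S_f)$ for an inner edge $f$ joining subtree $j$ to a marked node. The sets $(U_j:A_1)$ are disjoint subsets of $\delta(A_1)$, and each inner edge meets at most one of the subtrees. Summing over $j$ and using (2.4), we obtain
$$cx\geqslant2\sum_jn_j\geqslant\frac{\ell}{\ell+1}\,2(K-1).\qquad\square$$

## 6. Conclusions

We have shown that the K-C inequalities can be separated exactly in polynomial time when all vertices are required, which answers the question left open in [8]. Exact separation becomes NP-complete when non-required vertices are present, or when K-C configurations are replaced by explicit honeycombs. Points violating explicit honeycomb inequalities can still be cut off in polynomial time if either the number of R-odd vertices or the number of leaves is bounded.

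Two cases are not settled here. One is the polynomial separation of a superclass of the explicit honeycombs when both numbers are unbounded; for this case we have only the approximate result of Theorem 5.3, with one divided class. The other is that of honeycombs with sequentially lifted coefficients. Our running times are also far from practical, since Theorem 3.1 uses $O(p^{13})$ constrained submodular minimizations. Lemmas 3.1 and 3.2 may nevertheless be useful in computation, as they restrict the search to cuts of value less than 4 and give an order in which to examine them.

## References

[1] An, H.-C., Kleinberg, R., and Shmoys, D.B., Improving Christofides' algorithm for the s-t path TSP, *Journal of the ACM* 62 (2015), Article 34.

[2] Byrka, J., Grandoni, F., Rothvoss, T., and Sanità, L., Steiner tree approximation via iterative randomized rounding, *Journal of the ACM* 60 (2013), Article 6.

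[3] Carr, R., Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time, *Mathematics of Operations Research* 22 (1997) 257–265.

[4] Christofides, N., Campos, V., Corberán, A., and Mota, E., An algorithm for the Rural Postman Problem, Imperial College Report, London, 1981.

[5] Corberán, A., Letchford, A.N., and Sanchis, J.M., A cutting plane algorithm for the General Routing Problem, *Mathematical Programming* 90 (2001) 291–316.

[6] Corberán, A., Plana, I., and Sanchis, J.M., A branch & cut algorithm for the Windy General Routing Problem and special cases, *Networks* 49 (2007) 245–257.

[7] Corberán, A., and Sanchis, J.M., A polyhedral approach to the Rural Postman Problem, *European Journal of Operational Research* 79 (1994) 95–114.

[8] Corberán, A., and Sanchis, J.M., The General Routing Problem polyhedron: Facets from the RPP and GTSP polyhedra, *European Journal of Operational Research* 108 (1998) 538–550.

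[9] Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., and Yannakakis, M., The complexity of multiterminal cuts, *SIAM Journal on Computing* 23 (1994) 864–894.

[10] Edmonds, J., and Johnson, E.L., Matching, Euler tours and the Chinese postman, *Mathematical Programming* 5 (1973) 88–124.

[11] Finet, Y., and Drouin-Touchette, V., Separating comb inequalities is NP-hard, arXiv:2610.09065, 2026.

[12] Goemans, M.X., and Ramakrishnan, V.S., Minimizing submodular functions over families of sets, *Combinatorica* 15 (1995) 499–513.

[13] Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] Karger, D.R., and Stein, C., A new approach to the minimum cut problem, *Journal of the ACM* 43 (1996) 601–640.

[15] Karzanov, A.V., Hard cases of the multifacility location problem, *Discrete Applied Mathematics* 143 (2004) 368–373.

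[16] Letchford, A.N., Separating a superclass of comb inequalities in planar graphs, *Mathematics of Operations Research* 25 (2000) 443–454.

[17] Lovász, L., On some connectivity properties of Eulerian graphs, *Acta Mathematica Academiae Scientiarum Hungaricae* 28 (1976) 129–138.

[18] Orloff, C., A fundamental problem in vehicle routing, *Networks* 4 (1974) 35–64.

[19] Padberg, M.W., and Rao, M.R., Odd minimum cut-sets and b-matchings, *Mathematics of Operations Research* 7 (1982) 67–80.

[20] Theis, D.O., Polyhedra and algorithms for the General Routing Problem, Ph.D. Thesis, Universität Heidelberg, 2005.

[21] Vazirani, V.V., and Yannakakis, M., Suboptimal cuts: Their enumeration, weight and number, in: *Automata, Languages and Programming*, Lecture Notes in Computer Science 623, Springer, Berlin, 1992, 366–377.
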